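# Highlights

Claude

*Autonomous unpublished manuscript*

**A short convergence proof for quasi-Newton variable preconditioning with strongly semismooth elliptic operators**

- The linear part of the analysis is reduced to testing one equation with two vectors
- No spectral theory, operator norms or inequalities between inverse operators are needed
- One estimate yields both nonsmooth convergence theorems of Karátson, Sysala and Béreš
- In the Hilbert space norm, the ellipticity ratio is replaced by its square root

---

# A short convergence proof for quasi-Newton variable preconditioning with strongly semismooth elliptic operators

## Abstract

Karátson, Sysala and Béreš obtained two local error estimates for the quasi-Newton/variable preconditioning (QNVP) method for nonsmooth equations in a Hilbert space. Each gives linear convergence when its leading coefficient stays below one. We derive both from one elementary argument. The generalized derivatives are assumed self-adjoint, uniformly elliptic and spectrally equivalent to the preconditioners, and the operator is assumed strongly semismooth at the solution. We compare the QNVP correction with the Newton correction by testing the equation that links them with two suitable vectors. The resulting constants are explicit, and in the estimate for the Hilbert space norm the ratio of the ellipticity bounds is replaced by its square root.

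*Keywords:* nonlinear operator equation, semismoothness, variable preconditioning, spectral equivalence, elasto-plasticity

*2000 MSC:* 47J05, 65J15, 74C05

---

## 1. Introduction

We study the iterative solution of an equation

$$F(u^*)=0, \tag{1.1}$$

where $F$ is a nonlinear, possibly nondifferentiable operator in a real Hilbert space $H$. The semismooth Newton method [1] solves a linear problem with a generalized derivative of $F$ at each step. The QNVP method replaces this derivative by a simpler, spectrally equivalent operator. It was developed for smooth problems by Karátson and Faragó [2]. Karátson, Sysala and Béreš [3] extended it to nonsmooth problems arising in elasto-plasticity.

The main abstract results of [3] are its Theorems 3 and 4, which bound the error in the norm of $H$ and in an energy norm. Their proofs estimate the norm of the linearized iteration operator, once for each theorem. They use the reversal of operator inequalities under inversion, quoted from [2], and the formula for the norm of a self-adjoint operator, applied in two inner products. Standard linear theory offers another route: one locates the spectrum of the iteration operator, proves self-adjointness in the energy inner product, and identifies the norm with the spectral radius, see e.g. [4, Section 2].

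Our aim is a proof that needs none of these tools. It has two steps:

- The Newton correction $x$ and the preconditioned residual $d$ satisfy an equation $Ax=Bd$. Testing it with two vectors shows that the relative deviation of the QNVP correction from $x$, in the energy norm, is at most $(M-m)/(M+m)$, where $m,M$ are the spectral bounds.
- Strong semismoothness says that $x$ equals the current error up to second order. The triangle inequality finishes the proof.

The inequality in the first step is the classical bound for the preconditioned Richardson iteration, and we prove it in full. The sign condition behind our proof is familiar from Kantorovich-type inequalities [5]. Its verification adapts an identity used by Riesz and Sz.-Nagy [6], see Remark 3. The second step follows the usual treatment of inexact Newton methods [7,8]. Our contribution is the resulting short argument.

Section 2 contains the proof and also recovers the smooth and regularized results of [3]. The semismoothness condition is misprinted in [3]. We use the form that the proofs there require, and Remark 1 shows that this correction is necessary. Section 3 records two consequences for elasto-plasticity.

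## 2. The QNVP method: abstract convergence analysis

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $H$. For bounded self-adjoint operators, $A\le B$ means $\langle Ah,h\rangle\le\langle Bh,h\rangle$ for all $h\in H$. For positive definite $A$ we write $\langle v,w\rangle_A=\langle Av,w\rangle$ and $\|v\|_A=\langle Av,v\rangle^{1/2}$.

### 2.1. The iteration and the assumptions

Let $u^*$ solve (1.1). The QNVP iteration is

$$u_{n+1}:=u_n-\frac{2}{M_n+m_n}\,B_n^{-1}F(u_n)\qquad(n\in\mathbf N). \tag{2.1}$$

**Assumptions 2.1**

(i) (Ellipticity.) For each $u\in H$ a bounded self-adjoint operator $F^o(u)$ is given, and there are constants $\beta_1\ge\beta_2>0$ such that

$$\beta_2I\le F^o(u)\le\beta_1I\qquad(\forall u\in H).$$

(ii) (Strong semismoothness at $u^*$.) There are $L,\delta>0$ such that

$$\|F(v)-F(u^*)-F^o(v)(v-u^*)\|\le L\|v-u^*\|^2\qquad\text{if }\|v-u^*\|\le\delta.$$

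(iii) (Spectral equivalence.) The operators $B_n$ are bounded and self-adjoint, $0<m_n\le M_n$, and

$$m_nB_n\le F^o(u_n)\le M_nB_n\qquad(n\in\mathbf N).$$

Both $F^o(u_n)$ and $B_n$ are coercive, hence invertible by the Lax–Milgram lemma. We put

$$e_n:=u_n-u^*,\qquad q_n:=\frac{M_n-m_n}{M_n+m_n}\in[0,1),\qquad \|v\|_u:=\|v\|_{F^o(u)}.$$

**Remark 1.** Conditions (i)–(iii) are contained in (A2)–(A5) of [3], with (A4) read as strong semismoothness, as stated in [3, Remark 3]. Condition (A1) of [3] serves to guarantee that $u^*$ exists.

The printed formula (2.15) in [3] evaluates $F^o$ at the base point instead of the varying point, whereas the proofs there use (ii). If the constants in the printed formula are uniform near $u^*$, it implies (ii) on exchanging the two points. Without such uniformity the theorems would be false. To see this, take $H=\mathbf R$ and

$$F(t)=t+\tfrac12t^2\sin(1/t),\qquad F(0)=0,\qquad F^o=F'.$$

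Then $\frac12-\frac1\pi\le F'\le\frac52$. The printed formula holds at $0$ because $|F(t)-t|\le t^2/2$, and elsewhere by smoothness. At $t=\pm1/(2\pi k)$, $k=1,2,\dots$, we have $F(t)=t$ and $F'(t)=\frac12$. Thus Newton's method, for which $q_n=0$, maps $t$ to $-t$ and cycles arbitrarily close to the solution.

### 2.2. Nonsmooth operators

We first compare the two corrections.

**Lemma 1.** *Let $A,B$ be bounded, self-adjoint and positive definite, with $mB\le A\le MB$ and $0<m\le M$. If $Ax=Bd$, then*

$$\Big\|x-\frac{2}{M+m}\,d\Big\|_A\le\frac{M-m}{M+m}\,\|x\|_A,$$

*and the same holds in the norm $\|\cdot\|_B$.*

*Proof.* If $m=M$, then $A=mB$ and $d=mx$, so the left side vanishes. Let $m<M$, and set

$$a:=Mx-d,\qquad b:=d-mx.$$

Since $Ax=Bd$, we have

$$(A-mB)a=(MB-A)b, \tag{2.2}$$

both sides being equal to $(M+m)Ax-Ad-mMBx$. Test (2.2) with $b$ and with $a$. As $MB-A\ge0$ and $A-mB\ge0$, this gives

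$$m\langle a,b\rangle_B\le\langle a,b\rangle_A\le M\langle a,b\rangle_B .$$

Because $0<m<M$, both inner products are nonnegative. Hence in both norms $a-b=(M+m)x-2d$ is no longer than $a+b=(M-m)x$. Divide by $M+m$. $\square$

**Theorem 1.** (Local linear convergence.) *Let Assumptions 2.1 hold.*

(1) *If $\|e_n\|\le\delta$, then*

$$\|e_{n+1}\|\le\sqrt{\frac{\beta_1}{\beta_2}}\;q_n\|e_n\|+\frac{2L}{\beta_2}\|e_n\|^2. \tag{2.3}$$

(2) *If $\|e_n\|\le\delta$ and*

$$\gamma_2(n)\|v\|_{u^*}^2\le\|v\|_{u_n}^2\le\gamma_1(n)\|v\|_{u^*}^2\qquad(\forall v\in H) \tag{2.4}$$

*with $\gamma_2(n)\ge\bar\gamma_2$ for a constant $\bar\gamma_2>0$, then*

$$\|e_{n+1}\|_{u^*}\le\sqrt{\frac{\gamma_1(n)}{\gamma_2(n)}}\;q_n\|e_n\|_{u^*}+\frac{2L}{\sqrt{\bar\gamma_2\beta_2^3}}\|e_n\|_{u^*}^2. \tag{2.5}$$

(3) *Suppose that one of these estimates holds with first-order coefficient at most $\theta<1$ whenever $u_n$ lies in a fixed neighbourhood of $u^*$. If $u_0$ is close enough to $u^*$, then each step multiplies the error in the corresponding norm by at most $(1+\theta)/2$.*

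*Proof.* Put $A:=F^o(u_n)$, $x:=A^{-1}F(u_n)$ and $d:=B_n^{-1}F(u_n)$, so that $Ax=B_nd$. The vector $z:=e_n-x$ is the error after a Newton step. By (ii), $\|Az\|=\|Ae_n-F(u_n)\|\le L\|e_n\|^2$. By (i), $\|z\|_A^2\le\|Az\|\,\|z\|\le\|Az\|\,\|z\|_A/\sqrt{\beta_2}$. Thus $\|z\|_A\le L\|e_n\|^2/\sqrt{\beta_2}$. Now

$$e_{n+1}=z+\Big(x-\frac{2}{M_n+m_n}\,d\Big), \tag{2.6}$$

so Lemma 1 and $x=e_n-z$ give

$$\|e_{n+1}\|_A\le\|z\|_A+q_n\|e_n-z\|_A\le q_n\|e_n\|_A+\frac{2L}{\sqrt{\beta_2}}\|e_n\|^2. \tag{2.7}$$

Converting the norm $\|\cdot\|_A$ in (2.7) by (i) gives (2.3). Converting it by (2.4), and using $\|e_n\|^2\le\|e_n\|_{u^*}^2/\beta_2$, gives (2.5).

For (3), let $C$ be the coefficient of the quadratic term. Take a ball about $u^*$ in the corresponding norm, of radius at most $(1-\theta)/(2C)$, on which the estimate holds with first-order coefficient at most $\theta$. A step from this ball multiplies the error by at most $(1+\theta)/2$ and therefore stays in the ball. The claim follows by induction. $\square$

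**Remark 2.** Theorem 1 contains the nonsmooth results of [3] in full.

- Parts (1) and (3) give [3, Theorem 3], which has the larger factor $\beta_1/\beta_2$. If $0<m_{\min}\le m_n\le M_n\le M_{\max}$, the convergence criterion improves to
$$\sqrt{\frac{\beta_1}{\beta_2}}\;\frac{M_{\max}-m_{\min}}{M_{\max}+m_{\min}}<1.$$
- Parts (2) and (3) give [3, Theorem 4]. Since $q_n\le\sqrt{q_n}$, estimate (2.5) also holds with $q_n$ under the root.
- Under condition (A6) of [3], take $\gamma_1(n)=\gamma_{\max}$ and $\gamma_2(n)=\gamma_{\min}$ near $u^*$. This gives [3, Corollary 1].

The quadratic terms in (2.3) and (2.5) do not involve $B_n$, $m_n$ or $M_n$.

**Remark 3.** Adding the two tested forms of (2.2) gives

$$(M-m)\langle a,b\rangle_B=\langle(A-mB)a,a\rangle+\langle(MB-A)b,b\rangle .$$

This is a two-operator form of the identity $T-T^2=T^2(I-T)+T(I-T)^2$, used in [6] to show that commuting positive operators have a positive product. The point here is that the same two tests also give the sign of $\langle a,b\rangle_A$, which is the one needed in Theorem 1.

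### 2.3. Smooth and regularized operators

The estimate for smooth operators, recalled as Theorem 1 in [3], is a consequence of (2.5). It is expressed in the norm $\|v\|_*:=\langle F'(u^*)^{-1}v,v\rangle^{1/2}$.

**Corollary 1.** *Let $F$ have a Lipschitz continuous Gâteaux derivative, let (i) and (iii) hold with $F^o=F'$, and let $Q:=\sup_n q_n<1$. If $u_0$ is close enough to $u^*$, then $\|e_n\|\le\beta_2^{-1}\|F(u_n)\|\to0$. Unless the iteration reaches $u^*$ in finitely many steps,*

$$\limsup_{n\to\infty}\frac{\|F(u_{n+1})\|_*}{\|F(u_n)\|_*}\le\limsup_{n\to\infty}q_n\le Q. \tag{2.8}$$

*Proof.* Let $\Lambda$ be the Lipschitz constant of $F'$, and let $v=u^*+e$. From $F(v)=\int_0^1F'(u^*+te)e\,dt$ we get $\langle F(v),e\rangle\ge\beta_2\|e\|^2$, hence $\|e\|\le\beta_2^{-1}\|F(v)\|$. We also get

$$\|F(v)-F'(w)e\|\le\tfrac{\Lambda}{2}\|e\|^2\qquad\text{for }w=v\text{ and }w=u^*.$$

The first choice is (ii). The second gives $\|F(u_n)\|_*=(1+O(\|e_n\|))\|e_n\|_{u^*}$. Near $u^*$, condition (2.4) holds with $\gamma_{1,2}(n)=1\pm\Lambda\|e_n\|/\beta_2$. Hence Theorem 1(3) gives $e_n\to0$, and (2.5) gives (2.8). $\square$

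The regularized result [3, Theorem 2] follows as it does there. Let the approximations $F_\epsilon$, with zeros $u_\epsilon^*$, satisfy the hypotheses of Corollary 1 with $\beta_2$ and $Q$ independent of $\epsilon$. Then the bound $Q$ in (2.8) is uniform in $\epsilon$, although the neighbourhood of convergence may depend on $\epsilon$. If also $\|F(u)-F_\epsilon(u)\|\le K\epsilon\|u\|$, then

$$\beta_2\|u^*-u_\epsilon^*\|\le\|F_\epsilon(u^*)\|\le K\epsilon\|u^*\|\to0\qquad(\epsilon\to0).$$

The factor $1/\beta_1$ printed in the residual bound of [3, Theorem 2] should read $1/\beta_2$, as in Corollary 1.

## 3. Consequences for the elasto-plastic system

Consider the finite element von Mises problem of [3, Sections 3–4], whose hardening parameter is bounded by $\bar\alpha<1$. We give $H$ the elastic energy inner product, which does not change the iterates. The following properties of the model are taken from [3] and are used only in this section.

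- Condition (i) holds with $\beta_1=1$ and $\beta_2=1-\bar\alpha$. Condition (ii) holds as well, by a result of Sysala [9].
- The elastic preconditioner with variable coefficients satisfies (iii) with $1-\bar\alpha\le m_n\le M_n\le1/(1-\bar\alpha)$.
- The fixed elastic preconditioner is $B_n=I$ in this inner product. It satisfies (iii) with $1-\bar\alpha\le m_n\le M_n=1$.

**Corollary 2.** *In this setting, iteration (2.1) converges locally at a linear rate*

(1) *with the variable preconditioner, if $\bar\alpha\le0.55$;*

(2) *with the fixed preconditioner, for every $\bar\alpha<1$.*

*Proof.* (1) Put $s=1-\bar\alpha\ge0.45$. The first-order coefficient in (2.3) is at most

$$\frac{1-s^2}{\sqrt s\,(1+s^2)}.$$

This expression decreases in $s$ and is less than $0.99$ at $s=0.45$. Apply Theorem 1(3).

(2) Apply the $B$-norm statement of Lemma 1 to (2.6). Since $\|z\|\le\|Az\|/\beta_2$, we obtain, for $\|e_n\|\le\delta$,

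$$\|e_{n+1}\|\le q_n\|e_n\|+2\|z\|\le\frac{\bar\alpha}{2-\bar\alpha}\|e_n\|+\frac{2L}{\beta_2}\|e_n\|^2 .$$

The induction in Theorem 1(3) completes the proof. $\square$

The corresponding restrictions in [3, Corollary 4] are $\bar\alpha<0.456$ and $\bar\alpha<0.585$. Part (1) now covers the value $0.5$ used in the experiments of [3], without the additional condition (A6). Part (2) agrees with the known global convergence for fixed preconditioners, mentioned in [3, Section 4.2].

## 4. Conclusion

Under Assumptions 2.1, both nonsmooth error estimates for the QNVP method are forms of the single inequality (2.7). Its proof uses the spectral equivalence on just two vectors, followed by the standard error bound for a Newton step. Linear convergence follows locally whenever the first-order coefficient stays below one.
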